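\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\co{\mathrm{co}\,}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[The subgradient method and optimality conditions at infinity]
{On the subgradient method and optimality conditions at infinity for globally subanalytic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the projected subgradient method for globally subanalytic (for instance, semialgebraic) problems, without assuming that the iterates are bounded or that the infimum is attained. For a Lipschitz objective and exact subgradients, we prove that the objective value never rises by more than a constant multiple of the largest step size, however many steps are taken. If, in addition, the objective is bounded from below and the step sizes vanish and are not summable, then the values converge to a point of a fixed finite set, and the iterates can be unbounded only if the optimality condition at infinity holds. With square summable step sizes, these two conclusions hold almost surely under conditionally centered noise of bounded variance.
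\end{abstract}

\maketitle

\section{Introduction}

Consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega,
\end{equation}
where $f\colon\R^n\to\R$ is locally Lipschitz and $\Omega\subset\R^n$ is nonempty and closed. Starting from $x_0\in\Omega$, the \emph{projected subgradient method} computes
\begin{equation}\label{method}
x_{k+1}\in\Pi_\Omega\big(x_k-\alpha_k(v_k+\xi_k)\big),\qquad v_k\in\co\partial f(x_k).
\end{equation}
Here $\Pi_\Omega$ is the Euclidean projector, $\co\partial f$ is the Clarke subdifferential, $\alpha_k>0$ is a step size and $\xi_k\in\R^n$ is a noise. We call the method \emph{exact} if all $\xi_k$ are zero, and we put $t_k:=\alpha_0+\dots+\alpha_{k-1}$.

If the infimum in \eqref{P} is finite but not attained, then minimizing sequences leave every bounded set. Optimality conditions for this situation were introduced by Nguyen and Pham \cite{NP} and by Kim, Nguyen and Pham \cite{KNP}. For a Lipschitz objective, the condition in \cite{KNP} reads
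\begin{equation}\label{fermat}
0\in\partial f(\infty)+N(\infty;\Omega).
\end{equation}
Tuyen \cite{Tuyen} introduced error bounds at infinity and used them to turn \eqref{fermat} into a multiplier rule. These results concern minimizing sequences. They leave open what an algorithm does on such a problem. Since \eqref{method} is not a descent method, it is not even clear that the values $f(x_k)$ stay bounded.

For unconstrained problems with a Lipschitz gradient, Bertsekas and Tsitsiklis \cite{BT} proved convergence of the values with no boundedness assumption. For weakly convex problems, the Moreau envelope is a smooth substitute for $f$; see \cite{DD}. Outside such classes, the basic result is due to Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL}, who built on \cite{BHS,BDLS}. For tame data, they showed that the values converge and the cluster points are stationary, \emph{provided that the iterates are bounded}. Later work derives boundedness from coercivity or from conditions that force it \cite{BLMP,JL}, or from boundedness of the continuous-time trajectories \cite{CLL}. Lai and Song \cite{LS} and Chzhen and Schechtman \cite{CS} used stratifications to obtain convergence of the iterates and rates, again for bounded sequences. These approaches rely on compactness. At infinity the slope of $f$ may be far smaller than the step size, and discretization errors have an unlimited time in which to add up.

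We show that they do not add up when $f$ and $\Omega$ are globally subanalytic. No convexity, coercivity or constraint qualification is needed. If $f$ is Lipschitz, then there is a constant $C$ such that every run of the exact method satisfies
\begin{equation}\label{intro-descent}
f(x_k)+\frac{\|x_k-x_j\|^2}{C(t_k-t_j)}\le f(x_j)+C\max_{j\le i<k}\alpha_i\qquad\text{for all } j<k.
\end{equation}
The error is a maximum rather than a sum, and its order is optimal. We are not aware of such an estimate even for bounded iterates. Theorem \ref{thm-descent} gives a version for locally Lipschitz $f$.

We then remove the boundedness assumption from the convergence theorem, for Lipschitz objectives that are bounded from below on $\Omega$. Under the usual conditions on the step sizes, and for centered noise of uniformly bounded variance, the values converge to a point of a finite set that depends only on \eqref{P}. Moreover, the iterates become approximately stationary, and they can be unbounded only if \eqref{fermat} holds. Our constants are not explicit, and functions involving the unrestricted exponential or logarithm are not covered.

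The proof has two parts. We first construct smooth approximations of the squared distance whose gradients are adapted to $f$ and $\Omega$, uniformly in position and scale. We then exclude long ascents by a rescaling argument. The lifting of vectors with bounded logarithmic derivatives, used in the first part, comes from the theory of Lipschitz stratifications \cite{HY,Mostowski,Parusinski}. Extension across one graph at a time is in the spirit of \cite{KP}. The second part uses a Sard-type estimate related to \cite{KOS}.

Section \ref{sec2} collects the tools that we quote. The smooth test functions are constructed in Section \ref{sec3}, and the descent inequality is proved in Section \ref{sec4}. Section \ref{sec5} deals with convergence and with optimality conditions at infinity.

\section{Preliminaries}\label{sec2}

We write $\B$ for the closed Euclidean unit ball, $\co D$ for the convex hull of a set $D$, and $d(x;D)$ for the distance from $x$ to $D$. The fiber of $Z\subset\R^p\times\R^q$ over $a\in\R^p$ is $Z_a:=\{b:(a,b)\in Z\}$. The letter $C$ denotes a positive constant that may change from line to line.

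\subsection{Normal cones and subdifferentials at infinity}
The Fr\'echet normal cone, the limiting normal cone and the limiting subdifferential are denoted by $\widehat N(x;\Omega)$, $N(x;\Omega)$ and $\partial f(x)$; see \cite{RW}. If $x\in\Pi_\Omega(w)$, then $w-x\in\widehat N(x;\Omega)$. For locally Lipschitz $f$, the set $\co\partial f(x)$ is the convex hull of the limits of gradients at points of differentiability tending to $x$. Following \cite{KNP}, we put
\[
\partial f(\infty):=\Limsup_{\|x\|\to\infty}\partial f(x),\qquad
N(\infty;\Omega):=\Limsup_{x\in\Omega,\ \|x\|\to\infty}N(x;\Omega).
\]
A function is \emph{Lipschitz at infinity} if it is Lipschitz outside some ball. The set $\Omega=\{x:g(x)\le0\}$ has an \emph{error bound at infinity} if $d(x;\Omega)\le C\max\{g(x),0\}$ outside some ball.

\begin{lemma}[{see \cite[Section 4]{Tuyen}}]\label{lem-tuyen}
Let $g\colon\R^n\to\R$ be lower semicontinuous and Lipschitz at infinity. If $\Omega=\{x:g(x)\le0\}$ is unbounded and has an error bound at infinity, then $N(\infty;\Omega)\subset\bigcup_{\lambda\ge0}\lambda\,\partial g(\infty)$.
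\end{lemma}

\subsection{Globally subanalytic functions}
Throughout, \emph{definable} means globally subanalytic, that is, definable in the structure $\R_{\rm an}$. Semialgebraic sets and functions are definable. We use the following standard facts; see \cite{DM}.
\begin{itemize}
\item Sets described by first-order formulas in definable data are definable, and definable set-valued maps have definable selections.
\item The fibers of a definable set have a uniformly bounded number of connected components.
\item If $D\ne\emptyset$ is definable, then $\dim(\overline D\setminus D)<\dim D$.
\item Given finitely many definable sets and functions, there is a finite decomposition of the space into $C^1$ cells such that each set is a union of cells and each function is $C^1$ on each cell.
\end{itemize}
A cell of $\R^{p+1}$ is either the graph of a $C^1$ function over a cell of $\R^p$, or the open \emph{band} between two such graphs, where $\pm\infty$ are allowed. The projection of a cell onto its base is a submersion. Hence, if $(0,W)$ is tangent to a cell $Q\subset\R^p\times\R^q$ at $(a,b)$, then $W$ is tangent to $Q_a$ at $b$.

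The next result is the preparation theorem.

\begin{lemma}[{see \cite{LR,Parusinski} and also \cite{CM}}]\label{lem-prep}
Given finitely many definable functions on $\R^p\times\R$, there is a cell decomposition with the following property. For each band $Q$ there is a definable function $\theta$ on the base of $Q$, whose graph does not meet $Q$, such that each of the given functions has on $Q$ the form
\begin{equation}\label{prep}
u(a,b)=c(a)\,|b-\theta(a)|^{q}\,\omega(\psi_1,\dots,\psi_r),\qquad
\psi_l=c_l(a)\,|b-\theta(a)|^{q_l}.
\end{equation}
Here $c,c_l$ are definable, $q,q_l$ are rational, and $(\psi_1,\dots,\psi_r)$ takes its values in a compact set on a neighborhood of which $\omega$ is analytic and positive.
\end{lemma}

We also need a special case of Whitney's extension theorem.

\begin{lemma}[{see \cite{LeGruyer}}]\label{lem-whitney}
Let $D\subset\R^n$, and let $e\colon D\to\R^n$ satisfy
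\begin{equation}\label{whitney}
\|e(x)-e(\tilde x)\|\le\kappa\|x-\tilde x\|,\qquad
|\langle e(x),\tilde x-x\rangle|\le\kappa\|x-\tilde x\|^2
\end{equation}
for all $x,\tilde x\in D$. Then there is $w\in C^1(\R^n)$ such that $w=0$ and $\nabla w=e$ on $D$, and $\nabla w$ is $C\kappa$-Lipschitz, where $C$ is an absolute constant.
\end{lemma}

\section{Smooth test functions}\label{sec3}From now on, unless stated otherwise, $f\colon\R^n\to\R$ is locally Lipschitz and definable, and $\Omega\subset\R^n$ is nonempty, closed and definable.

\begin{definition}
A \emph{gauge} $\cG$ on $\R^p$ consists of a cell decomposition and finitely many definable functions that are $C^1$ on each cell. If $\zeta$ is tangent at $z$ to the cell containing $z$, we write $\zeta u$ for the derivative in the direction $\zeta$ of the restriction of $u$ to that cell, and we put
\[
|\zeta|_{\cG,z}:=\inf\{t\ge0:\ |\zeta u|\le t\,|u(z)|\ \text{ for all functions $u$ of }\cG\}.
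\]
For other vectors $\zeta$ we put $|\zeta|_{\cG,z}:=+\infty$. A gauge is \emph{finer} than $\cG$ if it is obtained by subdividing cells and adding functions.
\end{definition}

Thus $|\cdot|_{\cG,z}$ is a seminorm with values in $[0,+\infty]$. It can only increase when the gauge is made finer.

\begin{lemma}\label{lem-lift}
For each gauge $\cG$ on $\R^p\times\R^q$ there are a gauge $\cG'$ on $\R^p$ and a constant $C$ with the following property: for every $(a,b)$ and every $A\in\R^p$, some $B\in\R^q$ satisfies
\[
|(A,B)|_{\cG,(a,b)}\le C|A|_{\cG',a}.
\]
\end{lemma}

\begin{proof}
By induction we may assume that $q=1$. Subdivide the cells so that the functions of $\cG$ have the form \eqref{prep} on each band. As functions of $\cG'$, take all the coefficients $c,c_l$ and all the functions $a\mapsto u(a,\varphi(a))$, where $u$ belongs to $\cG$ and the graph of $\varphi$ is a cell; extend them by zero. Subdivide the base cells so that these functions and all the $\theta$ are $C^1$ on each cell.

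Let $|A|_{\cG',a}<\infty$. If $(a,b)$ lies on the graph of such a $\varphi$, take $B:=A\varphi$. If it lies in a band, take $B:=A\theta$. In the latter case the derivative of $b-\theta(a)$ along $(A,B)$ is zero, and so $|(A,B)\psi_l|\le|A|_{\cG',a}|\psi_l|$. Since $\psi_l$ and $\nabla\omega/\omega$ are bounded, differentiating \eqref{prep} gives the estimate.
\end{proof}

The lifting allows us to move a vector from one point to another.

\begin{lemma}\label{lem-transfer}
Let $\cG$ be a gauge on $\R^p\times\R^q$, and let $\Phi=(\Phi_i)$ be a definable map that is $C^1$ on its cells. There are a finer gauge $\cG^+$ and a constant $C$ with the following property. If $|(A,B)|_{\cG^+,(a,b)}\le t<\infty$ and $b'\in\R^q$, then there is $B'$ such that $|(A,B')|_{\cG,(a,b')}\le Ct$ and
\[
|(A,B)\Phi_i-(A,B')\Phi_i|\le Ct\,|\Phi_i(a,b)-\Phi_i(a,b')|\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
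In the variables $(a,b,b')$, choose cells on each of which both $(a,b)$ and $(a,b')$ stay in single cells of $\cG$. Take as functions the $u(a,b')$, with $u$ in $\cG$, and the differences $\Phi_i(a,b)-\Phi_i(a,b')$. Apply Lemma \ref{lem-lift} to the projection $(a,b,b')\mapsto(a,b)$, and refine the resulting gauge so that it is finer than $\cG$.
\end{proof}

\begin{lemma}\label{lem-generic}
Let $m\ge1$, let $U\subset\R^p\times\R^m$ be definable with open fibers, let $\Psi\colon U\to\R^q$ be definable, and let $\cG$ be a gauge on $\R^q$. There are a definable set $U'\subset U$ and a constant $C$ such that, for every $a$:
\begin{enumerate}[{\rm(i)}]
\item $U'_a$ is open, $U'_a\ne\R^m$ and $\dim(U_a\setminus U'_a)<m$;
\item $\Psi_a:=\Psi(a,\cdot)$ is $C^1$ on $U'_a$ and maps each component of $U'_a$ into one cell of $\cG$;
\item for $s\in U'_a$, $e\in\B$ and $\delta:=d(s;\R^m\setminus U'_a)$,
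\[
|D\Psi_a(s)e|_{\cG,\Psi_a(s)}\le C/\delta,\qquad \|D\Psi_a(s)\|\le C\|\Psi_a(s)\|/\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Add the coordinate functions to $\cG$, so that the second estimate in (iii) follows from the first. For each $i\le m$, apply Lemma \ref{lem-prep} to the functions $u\circ\Psi$, extended by zero, with $s_i$ as the last variable. Choose a cell decomposition compatible with these $m$ decompositions, with $U$, and with the preimages of the cells of $\cG$, such that $\Psi$ is $C^1$ on the cells in $U$. Let $U'$ be the union of the cells in $U$ that have open fibers.

For $s\in U'_a$, the open ball with center $s$ and radius $\delta$ lies in the fiber of one cell. It therefore lies in the fiber of a band of the $i$th decomposition. This band misses the graph of its function $\theta$, so $\delta\le|s_i-\theta|<\infty$. Differentiating \eqref{prep} in its last variable gives $|\partial_{s_i}(u\circ\Psi)|\le C|u\circ\Psi|/\delta$. All the assertions follow.
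\end{proof}

Finitely many maps $\Psi$ can be treated at once, by intersecting the sets $U'$.

We now show that the lifts of a vector to all points of a fiber can be chosen to form the \emph{gradient} of a single function.

\begin{proposition}\label{prop-potential}
Let $\cG$ be a gauge on $\R^n\times\R^n$ and let $\eta>0$. There are a gauge $\cH$ on $\R^n$ and a constant $C$ such that, whenever $|X|_{\cH,y}\le1$, some $h\in C^1(\R^n)$ satisfies:
\begin{enumerate}[{\rm(i)}]
\item $\big|h(x)-\langle X,x-y\rangle-\|x-y\|^2\big|\le\eta\|x-y\|^2$ for all $x$;
\item $\nabla h$ is $C$-Lipschitz;
\item $|(X,\nabla h(x))|_{\cG,(y,x)}\le C$ for all $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a definable set $Z\subset\R^n\times\R^n$ \emph{good} if, for every $\cG$ and $\eta$, the statement holds with (iii) required only for $x\in Z_y\cup\{y\}$. We must show that the whole space is good. No constant below depends on $y$ or $X$.

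\emph{Step 1. Reduction to one sheet.} The empty set is good. Indeed, take $h(x):=\langle X,x-y\rangle+\|x-y\|^2$, and obtain $\cH$ by pulling back the cells and functions of $\cG$ under $y\mapsto(y,y)$ and subdividing.

An \emph{$m$-sheet} is a definable set $M$ whose fibers, after a fixed permutation of the coordinates of $x$, have the form
\[
M_y=\{(s,\varphi_y(s)):s\in U_y\},
\]
where $U_y\subset\R^m$ is open, $\varphi_y$ is $C^1$, and $\|D\varphi_y\|$ is bounded uniformly in $(y,s)$. For $m=0$ this means that each fiber has at most one point.

A definable set with fibers of dimension at most $m$ is the union of finitely many $m$-sheets and a set with fibers of dimension less than $m$. To see this, note that at a smooth $m$-dimensional point of a fiber, the tangent space is a graph over some coordinate $m$-plane, with slope bounded in terms of $n$. For each coordinate plane, decompose the set of such points into cells, listing the coordinates of that plane first among those of $x$. The cells with $m$-dimensional fibers are sheets.

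It is therefore enough to prove the following claim.
\begin{quote}
Suppose that $Z\cup E$ is good for every definable $E$ with fibers of dimension less than $m$. If $M$ is an $m$-sheet, then $Z\cup M$ is good.
\end{quote}
Indeed, the claim applied to $Z\cup E$ shows that $Z\cup M$ again satisfies its hypothesis. So sheets can be added one at a time, and we conclude by induction on $m$.

\emph{Step 2. Choice of gauges.} Fix $\cG$ and $\eta$. We may assume that $M$ is a union of cells of $\cG$. Apply Lemma \ref{lem-transfer} twice with $\Phi(y,x)=x$, and put $\cG_1:=\cG^+$ and $\cG_2:=\cG_1^+$.

For $m\ge1$, apply Lemma \ref{lem-generic} to $(y,s)\mapsto(y,s,\varphi_y(s))$ with the gauge $\cG_1$, and to $(y,s)\mapsto D\varphi_y(s)$. Let $M'$ be the part of $M$ over the resulting set $U'$. For $x=(s,\varphi_y(s))\in M'_y$, put $\delta(x):=d(s;\R^m\setminus U'_y)$. Then, for every $W$ tangent to $M_y$ at $x$,
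\begin{equation}\label{sheet}
\|D^2\varphi_y(s)\|\le\frac C{\delta(x)},\qquad
|(0,W)|_{\cG_1,(y,x)}\le\frac{C\|W\|}{\delta(x)}.
\end{equation}
For $m=0$, put $M':=M$ and $\delta:=\infty$. Define
\[
E_y:=(M_y\cup\overline{M'_y})\setminus M'_y,\qquad F:=Z_y\cup E_y\cup\{y\},\qquad d(x):=d(x;F).
\]
The set $E$ is definable and its fibers have dimension less than $m$. Moreover,
\begin{equation}\label{d-delta}
d(x)\le C\delta(x)\qquad\text{for }x\in M'_y.
\end{equation}
Indeed, the graph of $\varphi_y$ over the segment from $s$ to a nearest point outside $U'_y$ has length at most $C\delta(x)$, and it ends at a point of $E_y$.

By hypothesis $Z\cup E$ is good. Let $\cH$ and $h_0$ be a gauge and a function that it provides for $\cG_2$ and $\eta/2$.

\emph{Step 3. The normal correction.} Let $x\in M'_y$, and let $P_x$ be the orthogonal projector onto the normal space of $M_y$ at $x$. Given $0<\beta<\delta(x)$, choose $x'\in F$ with $\|x-x'\|\le d(x)+\beta$. We apply Lemma \ref{lem-transfer} to $(X,\nabla h_0(x'))$ and use that $\nabla h_0$ is Lipschitz. This gives $Y$ with
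\[
|(X,Y)|_{\cG_1,(y,x)}\le C,\qquad \|Y-\nabla h_0(x)\|\le C(d(x)+\beta).
\]
Put
\begin{equation}\label{def-e}
e(x):=P_x\big(Y-\nabla h_0(x)\big).
\end{equation}
Any two vectors $Y$ with $|(X,Y)|_{\cG,(y,x)}<\infty$ differ by a vector tangent to $M_y$, because the cell containing $(y,x)$ lies in $M$. Thus \eqref{def-e} holds for every such $Y$. Letting $\beta\to0$, we obtain
\begin{equation}\label{size-e}
\|e(x)\|\le Cd(x).
\end{equation}
The vector $Y-\nabla h_0(x)-e(x)$ is tangent to $M_y$, and by \eqref{d-delta} its norm is at most $C\delta(x)$. Hence \eqref{sheet} gives
\begin{equation}\label{corrected}
|(X,\nabla h_0(x)+e(x))|_{\cG_1,(y,x)}\le C.
\end{equation}
We set $e:=0$ on $F$, which is consistent with \eqref{size-e}.

\emph{Step 4. Whitney's conditions.} We check \eqref{whitney} on $F\cup M'_y$. By \eqref{d-delta}, there is a constant $c\in(0,1)$ with $c\,d\le\delta/2$ on $M'_y$. If $\|x-\tilde x\|\ge c\,d(x)$, then $d(x)+d(\tilde x)\le C\|x-\tilde x\|$, and \eqref{whitney} follows from \eqref{size-e}.

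Otherwise both points belong to $M'_y$ and $\|x-\tilde x\|<\delta(x)/2$. The first estimate in \eqref{sheet} then yields
\[
\|P_x-P_{\tilde x}\|\le\frac{C\|x-\tilde x\|}{\delta(x)},\qquad
\|P_x(\tilde x-x)\|\le\frac{C\|x-\tilde x\|^2}{\delta(x)}.
\]
Since $e(x)=P_xe(x)$ and $\|e(x)\|\le C\delta(x)$, the second inequality of \eqref{whitney} follows. Next, by \eqref{corrected} and Lemma \ref{lem-transfer}, there is $\tilde Y$ with
\[
|(X,\tilde Y)|_{\cG,(y,\tilde x)}\le C,\qquad \|\tilde Y-\nabla h_0(x)-e(x)\|\le C\|x-\tilde x\|.
\]
Therefore
\[
e(\tilde x)=P_{\tilde x}\big(\tilde Y-\nabla h_0(\tilde x)\big)
=P_{\tilde x}e(x)+O(\|x-\tilde x\|)=e(x)+O(\|x-\tilde x\|).
\]
This is the first inequality of \eqref{whitney}.

\emph{Step 5. Extension.} Let $w$ be given by Lemma \ref{lem-whitney}, and put $\rho(x):=\|x-y\|$. Since $y\in F$, we have $|w|\le C\rho^2$ and $\|\nabla w\|\le C\rho$. Define $\tilde w(y):=0$ and
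\[
\tilde w:=\frac\eta2\,\rho^2\sin\frac{2w}{\eta\rho^2}\qquad\text{on }\R^n\setminus\{y\}.
\]
The derivatives of $w/\rho^2$ of orders $0,1,2$ are bounded almost everywhere by $C$, $C/\rho$, $C/\rho^2$. It follows that $\tilde w$ is $C^1$ with a $C$-Lipschitz gradient. Also $|\tilde w|\le\eta\rho^2/2$, and $\nabla\tilde w=\nabla w$ wherever $w=0$.

Thus $h:=h_0+\tilde w$ satisfies (i) and (ii). It satisfies (iii) on $F$ by the choice of $h_0$, and on $M'_y$ by \eqref{corrected}. These two sets cover $Z_y\cup M_y\cup\{y\}$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm-test}
There are a gauge $\cH$ on $\R^n$, on whose cells $f$ is $C^1$, and a constant $C_0$ with the following property. Whenever $|X|_{\cH,y}\le1$, some $h\in C^1(\R^n)$ satisfies:
\begin{enumerate}[{\rm(i)}]
\item $\frac12\|x-y\|^2\le h(x)-\langle X,x-y\rangle\le\frac32\|x-y\|^2$ for all $x$;
\item $\nabla h$ is $C_0$-Lipschitz;
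\item $|\langle\nabla h(x),v\rangle-Xf|\le C_0|f(x)-f(y)|$ for all $x$ and all $v\in\co\partial f(x)$;
\item $\langle\nabla h(x),u\rangle=0$ for all $x\in\Omega$ and all $u\in\widehat N(x;\Omega)$.
\end{enumerate}
Here $Xf$ is the derivative of $f$ at $y$ in the direction $X$.
\end{theorem}

\begin{proof}
Take a cell decomposition $\mathcal C$ of $\R^n$ such that $\Omega$ is a union of cells and $f$ is $C^1$ on each cell. Let $\cG$ consist of the products of two cells of $\mathcal C$ and the single function $f(x)-f(y)$. Apply Proposition \ref{prop-potential} with $\eta=1/2$, and subdivide the cells of $\cH$ so that they refine $\mathcal C$. This gives (i) and (ii).

If $f$ is differentiable at $x$, the derivative of $f(x)-f(y)$ along $(X,\nabla h(x))$ is $\langle\nabla h(x),\nabla f(x)\rangle-Xf$. So (iii) holds for $v=\nabla f(x)$, and the general case follows by taking limits and convex combinations.

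Finally, $\nabla h(x)$ is tangent to the cell of $\mathcal C$ containing $x$. For $x\in\Omega$ this cell is a manifold contained in $\Omega$, which proves (iv).
\end{proof}

By (i), we have $h(y)=0$ and $\nabla h(y)=X$, and $h$ is bounded from below. The choice $X=0$ is allowed at every point $y$.

\section{A global descent inequality}\label{sec4}

For a run of the exact method, put
\begin{equation}\label{eps}
\varepsilon_i:=\max\big\{\alpha_i\|v_i\|^2,\ f(x_{i+1})-f(x_i)\big\}.
\end{equation}

\begin{theorem}\label{thm-descent}
Let $f$ be locally Lipschitz and definable, and let $\Omega$ be nonempty, closed and definable. There is a constant $C$, depending only on $f$ and $\Omega$, such that every run of the exact method, with arbitrary step sizes, satisfies
\begin{equation}\label{descent}
f(x_k)+\frac{\|x_k-x_j\|^2}{C(t_k-t_j)}\le f(x_j)+C\max_{j\le i<k}\varepsilon_i\qquad\text{for all }j<k.
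\end{equation}
If $f$ is $L$-Lipschitz, then $\varepsilon_i\le2L^2\alpha_i$, and so \eqref{intro-descent} holds.
\end{theorem}

Fix $\cH$ and $C_0$ as in Theorem \ref{thm-test}. We first evaluate the test functions along the iterates.

\begin{lemma}\label{lem-step}
Let $h$ be associated with $(y,X)$ by Theorem \ref{thm-test}, and put $g_i:=v_i+\xi_i$. Every run of \eqref{method} satisfies $\|x_{i+1}-x_i\|\le2\alpha_i\|g_i\|$ and, for $j<k$,
\begin{multline}\label{basic}
h(x_k)-h(x_j)+(t_k-t_j)\,Xf\\
\le\sum_{i=j}^{k-1}\alpha_i\Big(C_0|f(x_i)-f(y)|+C_0\alpha_i\|g_i\|^2-\langle\nabla h(x_i),\xi_i\rangle\Big).
\end{multline}
\end{lemma}

\begin{proof}
Put $u_i:=x_i-\alpha_ig_i-x_{i+1}\in\widehat N(x_{i+1};\Omega)$. Since $x_i\in\Omega$, we have $\|u_i\|\le\alpha_i\|g_i\|$, which gives the first assertion. By parts (ii) and (iv) of Theorem \ref{thm-test},
\[
h(x_{i+1})\le h(x_i-\alpha_ig_i)+\tfrac{C_0}2\|u_i\|^2
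\le h(x_i)-\alpha_i\langle\nabla h(x_i),g_i\rangle+C_0\alpha_i^2\|g_i\|^2.
\]
Now use part (iii) of that theorem and sum over $i$.
\end{proof}

Let $\Phi(x):=(x,f(x))$. Put $\cH_0:=\cH$, and let $\cH_{\ell+1}:=\cH_\ell^+$ be given by Lemma \ref{lem-transfer} for this $\Phi$, with $p=0$. The sets
\[
\Sigma_\ell(y):=\{(X,Xf):|X|_{\cH_\ell,y}\le1\}\subset\R^{n+1},\qquad 0\le\ell\le n+1,
\]
are convex and symmetric, and they decrease as $\ell$ increases. Each of them lies in a subspace of dimension at most $n$.

\begin{definition}
Consider finitely many points $x_i\in\R^n$ with strictly increasing times $t_i$. An interval of indices $[j,k]$ is an \emph{ascent of height} $\lambda>0$ if
\[
f(x_k)-f(x_j)\ge\lambda\qquad\text{and}\qquad 0\le f(x_i)-f(x_j)\le2\lambda\quad(j\le i\le k).
\]
For $\varepsilon>0$, the sequence is an \emph{$\varepsilon$-chain} if $f(x_{i+1})-f(x_i)\le\varepsilon$ for all $i$, and if every ascent $[j,k]$ of height $\lambda\ge\varepsilon$ satisfies
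\begin{equation}\label{chain}
\tfrac12\|x_i-x_j\|^2+\big|\langle X,x_i-x_j\rangle+\tau(t_i-t_j)\big|\le5C_0\lambda T+\|X\|\sqrt{\varepsilon T}
\end{equation}
for all $i\in[j,k]$ and all $(X,\tau)\in\Sigma_0(x_j)$, where $T:=t_k-t_j$.
\end{definition}

The last term in \eqref{chain} is needed only in the presence of noise.

\begin{proposition}\label{prop-chain}
There is a constant $C_1$ such that, for every $\varepsilon>0$, every $\varepsilon$-chain satisfies $f(x_k)\le f(x_j)+C_1\varepsilon$ for all $j\le k$.
\end{proposition}

\begin{proof}
In an $\varepsilon$-chain, an interval that is minimal among those with $f(x_k)-f(x_j)\ge\lambda$, where $\lambda\ge\varepsilon$, is an ascent of height $\lambda$. So, if the statement fails, there is a sequence of ascents $[j_\nu,k_\nu]$ of heights $\lambda_\nu$, lying in $\varepsilon_\nu$-chains, such that $\lambda_\nu/\varepsilon_\nu\to\infty$. We call such a sequence \emph{bad}, and we usually omit the index $\nu$. Put
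\[
y:=x_j,\qquad T:=t_k-t_j,\qquad r:=\sqrt{\lambda T},\qquad S(X,\tau):=(X/r,\tau/\lambda).
\]
For $0\le m\le n+1$, say that a bad sequence has \emph{type $m$} if $S\Sigma_{n+1-m}(y)$ contains an $m$-dimensional Euclidean ball, centered at the origin, whose radius $R_\nu$ tends to infinity.

Every bad sequence has type $0$, and none has type $n+1$. We reach a contradiction by showing that a bad sequence of type $m\le n$ produces one of type $m+1$. Put $\ell:=n-m$. We pass to subsequences freely. In particular, the subspaces $V_\nu$ spanned by the balls converge to an $m$-dimensional subspace $V$.

\emph{Step 1. Rescaling.} For $j\le i\le k$, put
\[
z_i=(\tilde x_i,\tilde f_i):=S\big(\Phi(x_i)-\Phi(y)\big),\qquad \tilde t_i:=(t_i-t_j)/T.
\]
Dividing \eqref{chain} by $r^2=\lambda T$, we get $\|z_i\|\le C_2$ for a fixed constant $C_2$, and
\[
|\langle\zeta,(\tilde x_i,\tilde t_i)\rangle|\le5C_0+\|\zeta\|\sqrt{\varepsilon/\lambda}\qquad\text{for }\zeta\in S\Sigma_0(y).
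\]
Taking $\zeta\in V_\nu$ of norm $R_\nu$, we see that the projection of $(\tilde x_i,\tilde t_i)$ onto $V$ tends to zero uniformly in $i$.

We may assume that $\tilde x_k\to\bar x$. Then $(\bar x,1)$ is orthogonal to $V$. Let $V'\subset\R^n$ be the image of $V$ under $(X,\tau)\mapsto X$, and let $p$ be the orthogonal projection of $-\bar x$ onto $V'$. Then
\[
V=\{(X,\langle p,X\rangle):X\in V'\}.
\]
Thus $e:=(-p,1)$ is orthogonal to $V$, and $(p,\|p\|^2)\in V$. The latter fact gives $\langle p,\tilde x_i\rangle+\|p\|^2\tilde t_i=o(1)$. Hence, uniformly in $i$,
\begin{equation}\label{height}
\langle e,z_i\rangle=\tilde f_i+\|p\|^2\,\tilde t_i+o(1).
\end{equation}

\emph{Step 2. Short ascents at many levels.} Put $\lambda':=\sqrt{\varepsilon\lambda}$, so that $\lambda'/\varepsilon\to\infty$ and $\lambda'/\lambda\to0$. Fix $s\in(0,1)$ and let $\nu$ be large. Let $k(s)$ be the first index in $[j,k]$ with $\tilde f_i\ge s$. Let $j(s)$ be the last index in $[j,k(s)]$ with $f(x_i)\le f(x_{k(s)})-\lambda'$.

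One step raises $f$ by at most $\varepsilon\le\lambda'$. Therefore $[j(s),k(s)]$ is an ascent of height $\lambda'$, and $\tilde f_{j(s)}\to s$. If $s<s'$, then $j(s)<k(s)\le j(s')$ for large $\nu$. By \eqref{height},
\begin{equation}\label{separated}
\langle e,z_{j(s')}\rangle-\langle e,z_{j(s)}\rangle\ge s'-s-o(1).
\end{equation}

\emph{Step 3. A Sard-type estimate.} In this step $e$ and $C_2$ are fixed, and $a=(y,r,\lambda,\eta)$, with $r,\lambda,\eta>0$, is a free parameter. Write $z(x):=S(\Phi(x)-\Phi(y))$, and define
\begin{align*}
B_a&:=\big\{x:\ \|z(x)\|\le C_2,\ \ \langle e,\zeta\rangle<\eta\ \text{ for all }\zeta\in S\Sigma_\ell(x)\cap\B\big\},\\
J_a&:=\{\langle e,z(x)\rangle:x\in B_a\}.
\end{align*}
These are definable families. We claim that there is an integer $Q$, independent of $a$, such that $J_a$ is covered by $Q$ intervals of length at most $Q\eta$.

Choose $\gamma_a(b)\in B_a$, definably in $(a,b)$, with $\langle e,z(\gamma_a(b))\rangle=b$ for $b\in J_a$. Apply Lemma \ref{lem-generic}, on the interiors of the sets $J_a$, to $\gamma_a$ with the gauge $\cH_\ell$, and to $z\circ\gamma_a$. After removing a bounded number of points, $J_a$ becomes a union of a bounded number of open intervals on which the estimates of that lemma hold.

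At the midpoint $b$ of such an interval of length $2\delta$, we have
\[
|\gamma_a'(b)|_{\cH_\ell,\gamma_a(b)}\le C/\delta,\qquad \|(z\circ\gamma_a)'(b)\|\le C/\delta.
\]
So $\zeta:=(\delta/C)(z\circ\gamma_a)'(b)$ belongs to $S\Sigma_\ell(\gamma_a(b))\cap\B$, and $\langle e,\zeta\rangle=\delta/C$. Since $\gamma_a(b)\in B_a$, we get $\delta<C\eta$. This proves the claim.

\emph{Step 4. Increasing the type.} Fix $0<\eta<1/(Q(Q+2))$, and consider the $Q+1$ levels
\[
s=\frac1{Q+2},\ \dots,\ \frac{Q+1}{Q+2}.
\]
By \eqref{separated}, for large $\nu$ the numbers $\langle e,z_{j(s)}\rangle$ are more than $Q\eta$ apart. They cannot all lie in $J_a$. Along a subsequence, there is therefore a fixed level $s$ for which the set
\[
\Theta_\nu:=S\Sigma_\ell(x_{j(s)})
\]
contains a vector $\zeta^0_\nu$ with $\|\zeta^0_\nu\|\le1$ and $\langle e,\zeta^0_\nu\rangle\ge\eta$.

Let $b^1_\nu,\dots,b^m_\nu$ be an orthonormal basis of $V_\nu$. The vectors $R_\nu b^i_\nu$ belong to $S\Sigma_{\ell+1}(y)$. We move them from $y$ to $x_{j(s)}$ by Lemma \ref{lem-transfer}. The estimate of that lemma is coordinatewise, $S$ is diagonal, and $\|z_{j(s)}\|\le C_2$. Hence $C\Theta_\nu$ contains vectors $R_\nu b^i_\nu+O(1)$. Dividing by $R_\nu$, we find vectors $\zeta^i_\nu=b^i_\nu+o(1)$ in $\Theta_\nu$.

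Since $e$ is orthogonal to $V$, the vectors $\zeta^0_\nu,\dots,\zeta^m_\nu$ converge along a subsequence to linearly independent vectors. As $\Theta_\nu$ is convex and symmetric, it contains a centered $(m+1)$-dimensional ball of a fixed radius $c>0$.

Finally, let $S'$ be the scaling attached to the ascent $[j(s),k(s)]$. Its height is $\lambda'$ and its duration is at most $T$. So every diagonal entry of $S'S^{-1}$ is at least $\sqrt{\lambda/\lambda'}$. Therefore $S'\Sigma_\ell(x_{j(s)})$ contains a centered $(m+1)$-dimensional ball of radius $c\sqrt{\lambda/\lambda'}\to\infty$. Since $\ell=n+1-(m+1)$, these ascents form a bad sequence of type $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-descent}]
Fix $\varepsilon>\max_{j\le i<k}\varepsilon_i$. Given an ascent inside $[j,k]$, apply \eqref{basic} with $y$ equal to its first point, once for $X$ and once for $-X$. By Theorem \ref{thm-test}(i), this gives \eqref{chain} with right-hand side $2C_0\lambda T+C_0\varepsilon T$. So $x_j,\dots,x_k$ is an $\varepsilon$-chain.

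By Proposition \ref{prop-chain}, $f(x_k)-C_1\varepsilon\le f(x_i)\le f(x_j)+C_1\varepsilon$ for $j\le i\le k$. Hence
\[
|f(x_i)-f(x_j)|\le f(x_j)-f(x_k)+2C_1\varepsilon.
\]
Now \eqref{basic} with $y=x_j$ and $X=0$ gives
\[
\tfrac12\|x_k-x_j\|^2\le C_0(t_k-t_j)\big(f(x_j)-f(x_k)+(2C_1+1)\varepsilon\big),
\]
and \eqref{descent} follows. The last assertion follows from $\|v_i\|\le L$ and $\|x_{i+1}-x_i\|\le2\alpha_i\|v_i\|$.
\end{proof}

\begin{example}
(a) For $f(x)=|x|$, $\Omega=\R$, $x_0=0$ and $v_0=1$, we have $f(x_1)=f(x_0)+\alpha_0$. So the order of the error in \eqref{intro-descent} cannot be improved.

(b) Inequality \eqref{descent} does not extend to all o-minimal structures. Take $f(x)=\log(1+|x|)$, $\Omega=\R$, $x_0=1$ and $\alpha_k=3|x_k|(1+|x_k|)$. Then $x_k=(-2)^k$ and $\varepsilon_k\le3$, but $f(x_k)\to\infty$. We do not know whether the weaker inequality \eqref{intro-descent} holds for Lipschitz functions in every o-minimal structure.
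\end{example}

\section{Convergence and optimality conditions at infinity}\label{sec5}

We first single out the levels at which the method can stay for an infinite time.

\begin{lemma}\label{lem-K}
There are a nonempty finite set $K\subset\R$ and a constant $C_3$, depending only on $f$ and $\Omega$, with the following property. For every $c\in\overline{f(\R^n)}\setminus K$ there are $y$ and $X$ such that
\[
f(y)=c,\qquad |X|_{\cH,y}\le1,\qquad Xf=d(c;K)/C_3.
\]
\end{lemma}

\begin{proof}
On the interior $U$ of the interval $f(\R^n)$, choose a definable curve $\gamma$ with $f(\gamma(c))=c$. Let $U'$ and $C_3$ be given by Lemma \ref{lem-generic} for $\gamma$ and $\cH$, and put $K:=\overline{f(\R^n)}\setminus U'$. Take $y:=\gamma(c)$ and $X:=d(c;K)\gamma'(c)/C_3$.
\end{proof}

The next result requires no global Lipschitz constant.

\begin{theorem}\label{thm-exact}
Let $f$ and $\Omega$ be as in Theorem \ref{thm-descent}. Consider a run of the exact method with $\sum\alpha_k=\infty$ and $\bar\varepsilon:=\limsup\varepsilon_k<\infty$. Then either $f(x_k)\to-\infty$, or there is $f^*\in K$ such that
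\[
\limsup_{k\to\infty}|f(x_k)-f^*|\le C\bar\varepsilon,
\]
where $C$ depends only on $f$ and $\Omega$.
\end{theorem}

\begin{proof}
Put $c:=\liminf f(x_k)$. Theorem \ref{thm-descent} gives $c<+\infty$ and $\limsup f(x_k)\le c+C\bar\varepsilon$. So we may assume that $c$ is finite, and it suffices to show that $d(c;K)\le C\bar\varepsilon$.

If $c\notin K$, apply \eqref{basic} to the pair $(y,X)$ of Lemma \ref{lem-K}. Divide by $t_k-t_j$ and let $k\to\infty$. Since $h$ is bounded from below, we obtain $d(c;K)/C_3\le C_0(C+1)\bar\varepsilon$.
\end{proof}

In particular, if $f$ is Lipschitz and bounded from below on $\Omega$, then the exact method with a constant step size $\alpha$ eventually keeps its values within $O(\alpha)$ of one point of $K$.

We now allow noise. Assume that the following conditions hold:

\smallskip
(A1) $f$ is Lipschitz on $\R^n$ and bounded from below on $\Omega$;

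(A2) $\alpha_k\to0$ and $\sum\alpha_k=\infty$;

(A3) the series $\sum\alpha_k\xi_k$ converges and, for some $\sigma\ge0$,
\[
\limsup_{j\to\infty}\ \sup_{k>j}\ \sum_{i=j}^{k-1}\alpha_i(\|\xi_i\|-\sigma)\le0.
\]
Condition (A3) is trivially satisfied by the exact method.

\begin{theorem}\label{thm-main}
Let $f$ and the nonempty closed set $\Omega$ be definable, and assume {\rm(A1)--(A3)}. Then every run of \eqref{method} has the following properties.
\begin{enumerate}[{\rm(i)}]
\item The values $f(x_k)$ converge to a point of $K$, and $\|x_k\|^2/t_k\to0$.
\item There are $M>0$ and $\delta_k\to0$ such that, with $B_k:=x_k+\delta_k\B$,
\[
0\in\co\bigcup_{x\in B_k}\partial f(x)+M\,\co\bigcup_{x\in B_k\cap\Omega}\big(N(x;\Omega)\cap\B\big)+\delta_k\B
\]
for all large $k$. In particular, every cluster point $\bar x$ satisfies $0\in\co\partial f(\bar x)+\co N(\bar x;\Omega)$.
\item If $(x_k)$ is unbounded, then $0\in\partial f(\infty)+N(\infty;\Omega)$.
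\end{enumerate}
\end{theorem}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $f$. Put $L_1:=L+\sigma$, $g_i:=v_i+\xi_i$ and $\Lambda_{jk}:=\sum_{i=j}^{k-1}\alpha_i\|g_i\|$. By (A2) and (A3), there is a nonincreasing sequence of positive numbers $\beta_j\to0$ such that, for all $k>j$,
\begin{equation}\label{noise}
\alpha_j\|g_j\|\le\beta_j,\qquad
\Big\|\sum_{i=j}^{k-1}\alpha_i\xi_i\Big\|\le\beta_j,\qquad
\Lambda_{jk}\le L_1(t_k-t_j)+\beta_j.
\end{equation}
Let $h$ be associated with $(y,X)$ by Theorem \ref{thm-test}. Writing $\nabla h(x_i)$ as $\nabla h(x_j)$ plus a sum of successive differences, we get
\[
\Big|\sum_{i=j}^{k-1}\alpha_i\langle\nabla h(x_i),\xi_i\rangle\Big|
\le\beta_j\|\nabla h(x_j)\|+C_0\beta_j\sum_{i=j}^{k-1}\|x_{i+1}-x_i\|.
\]
Hence Lemma \ref{lem-step} gives
\begin{multline}\label{basic-noise}
h(x_k)-h(x_j)+(t_k-t_j)\,Xf\\
\le C_0\sum_{i=j}^{k-1}\alpha_i|f(x_i)-f(y)|+3C_0\beta_j\Lambda_{jk}+\beta_j\|\nabla h(x_j)\|.
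\end{multline}

(i) Fix an index $J$, and put $\beta:=\beta_J$ and $\varepsilon:=4L_1\beta$. We claim that every finite segment of the run after $J$ is an $\varepsilon$-chain. One step raises $f$ by at most $2L\beta\le\varepsilon$. Let $[j,k]$, with $j\ge J$, be an ascent of height $\lambda\ge\varepsilon$ and duration $T$. Then
\[
4L_1\beta\le\lambda\le2L\Lambda_{jk},
\]
so $\Lambda_{jk}\ge2\beta$. By \eqref{noise}, it follows that $\beta\le L_1T$ and $\Lambda_{jk}\le2L_1T$. Therefore $\beta\Lambda_{jk}\le\lambda T$ and $\beta\le\sqrt{\varepsilon T}$. Applying \eqref{basic-noise} on $[j,i]$, with $y=x_j$ and with $\pm X$, we obtain \eqref{chain}. This proves the claim.

By Proposition \ref{prop-chain}, $\limsup f(x_k)\le f(x_J)+4C_1L_1\beta_J$ for every $J$. Since $f$ is bounded from below on $\Omega$, the values converge to a real number $c$.

Suppose that $c\notin K$, and apply \eqref{basic-noise} to the pair $(y,X)$ of Lemma \ref{lem-K}. Divide by $t_k-t_j$ and let $k\to\infty$. Since $h$ is bounded from below, we get $0<Xf\le3C_0L_1\beta_j$ for every $j$. This is impossible, so $c\in K$.

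Next, \eqref{basic-noise} with $y=x_j$ and $X=0$ shows that there are numbers $\eta_j\to0$ with
\begin{equation}\label{displacement}
\|x_k-x_j\|^2\le\eta_j(1+t_k-t_j)\qquad\text{for all }k>j.
\end{equation}
Thus $\limsup\|x_k\|^2/t_k\le\eta_j$ for every $j$, which completes the proof of (i).

(ii) For large $j$, choose $k$ such that $T:=t_k-t_j\in[1,2]$. By \eqref{displacement}, the points $x_j,\dots,x_k$ lie within distance $\sqrt{3\eta_j}$ of $x_j$. With the normals $u_i\in\widehat N(x_{i+1};\Omega)$ from the proof of Lemma \ref{lem-step}, we have
\[
\Big\|\frac1T\sum_{i=j}^{k-1}\alpha_iv_i+\frac1T\sum_{i=j}^{k-1}u_i\Big\|
=\frac1T\Big\|x_j-x_k-\sum_{i=j}^{k-1}\alpha_i\xi_i\Big\|\le\sqrt{3\eta_j}+\beta_j.
\]
Also $\sum\|u_i\|\le\Lambda_{jk}\le(L_1+1)T$ for large $j$. So the inclusion holds with $M:=L_1+1$ and $\delta_j:=\sqrt{3\eta_j}+\beta_j$. The statement on cluster points follows from Carath\'eodory's theorem, because $\partial f$ and $N(\cdot\,;\Omega)\cap\B$ are bounded and have closed graphs.

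(iii) If $(x_k)$ is unbounded, then by (i) and (A1) the lower limit of $f(x)$, as $\|x\|\to\infty$ in $\Omega$, is finite. Choose $y_\nu\in\Omega$ with $\|y_\nu\|\to\infty$ along which $f$ tends to this lower limit. Then
\[
\rho_\nu:=f(y_\nu)-\min_{\Omega\cap(y_\nu+\B)}f+\frac1\nu\ \longrightarrow\ 0.
\]
Any minimizer $z_\nu$ of $f+\rho_\nu\|\cdot-y_\nu\|^2$ on $\Omega\cap(y_\nu+\B)$ satisfies $\|z_\nu-y_\nu\|<1$. Fermat's rule and the sum rule give
\[
0\in\partial f(z_\nu)+N(z_\nu;\Omega)+2\rho_\nu\B.
\]
The subgradients of $f$ are bounded by $L$, so we can pass to the limit along a subsequence.
\end{proof}

\begin{corollary}\label{cor-stochastic}
Let $f$ and the nonempty closed set $\Omega$ be definable, and assume {\rm(A1)}. Let the step sizes be deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose that, for some filtration $(\mathcal F_k)$ and some constant $\sigma$, the noise $\xi_k$ is $\mathcal F_{k+1}$-measurable and
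\[
\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2.
\]
Then the conclusions of Theorem \ref{thm-main} hold almost surely.
\end{corollary}

\begin{proof}
The partial sums of $\sum\alpha_k\xi_k$ and of $\sum\alpha_k(\|\xi_k\|-\mathbb E[\|\xi_k\|\mid\mathcal F_k])$ are martingales bounded in $L^2$. Hence both series converge almost surely. Since $\mathbb E[\|\xi_k\|\mid\mathcal F_k]\le\sigma$, condition (A3) holds almost surely.
\end{proof}

For inequality constraints, an error bound at infinity gives the following alternative.

\begin{corollary}
In the setting of Theorem \ref{thm-main}, let $\Omega=\{x:g(x)\le0\}$, where $g\colon\R^n\to\R$ is lower semicontinuous and Lipschitz at infinity. Suppose that $\Omega$ has an error bound at infinity. Then the iterates are bounded, or there is $\lambda\ge0$ such that
\[
0\in\partial f(\infty)+\lambda\,\partial g(\infty).
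\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm-main}(iii) with Lemma \ref{lem-tuyen}.
\end{proof}

For bounded iterates it is enough that the data be definable on bounded sets. Our last example shows that Theorem \ref{thm-main} also needs an assumption at infinity.

\begin{example}
Let $(\alpha_k)$ satisfy (A2), and put $\alpha_{-1}:=\alpha_0$. Define $f\colon\R\to\R$ by
\[
f(x):=\sin t_k-(x-t_k)\qquad\text{for }\ t_k-\alpha_{k-1}/3\le x\le t_k+\alpha_k/3.
\]
Extend $f$ continuously, by an affine function between consecutive intervals and by a constant to the left of the first one. Then $f$ is bounded, $5$-Lipschitz, and semialgebraic on every bounded interval. The exact method on $\Omega=\R$ with $x_0=0$ gives $x_k=t_k$. Hence the values $f(x_k)=\sin t_k$ cluster at every point of $[-1,1]$.
\end{example}

\end{document}
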